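# Web Curvature and the Optimal Rates of Kernel Mean Estimation for Functions of Two Random Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

For independent $X$ and $Y$, the kernel mean embedding of $f(X,Y)$ can be estimated by applying $f$ to all pairs of points from two weighted samples. Simon-Gabriel et al. (2016) proved that this is consistent when the absolute weights have a bounded sum, and left the rate open. We determine how far their guarantee can be improved for Matérn kernels, real inputs, and analytic $f$ with non-vanishing partial derivatives.

The answer depends on the web curvature $\kappa=\partial_x\partial_y\log|f_x/f_y|$. With input smoothness $s$ and output smoothness $t$, the weight condition can be dropped if and only if $t\ge 2s-1/(2m+6)$, where $m$ is the highest order to which $\kappa$ vanishes. For signed weights we find the exact worst-case rates, with no logarithmic factors. For probability weights and $t\ge2$, the optimal Hölder exponent from input error to output error is $\min(1,t/s)$ if $\kappa\equiv0$, and $\min(1,(t+1/4)/s)$ if $\kappa$ has no zero.

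## 1 Introduction

Arithmetic on random variables requires a finite representation of each operand. Schölkopf et al. (2015) proposed weighted samples whose accuracy is measured by kernel mean embeddings (KMEs). A binary operation is carried out by evaluating it on all pairs of points and multiplying the weights. Between operations the samples are compressed by reduced set methods, which produce dependent points and possibly negative weights. A useful guarantee should therefore cover every accurate sample, whatever its origin.

Simon-Gabriel et al. (2016) gave guarantees of this kind. They proved consistency when the absolute weights have a bounded sum. For functions of one argument they also obtained a rate, using the quadrature bounds of Kanagawa et al. (2016). They reach functions of two independent arguments through the embedding of the joint distribution. As they note in their Section 3.1, this gives no rate, since the joint kernel lies outside the Matérn family.

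This paper determines, for two arguments, when the weight condition is needed and what the rate is. The answers differ among analytic functions. They depend on how closely $f$ resembles addition after a change of variable in each input and in the output.

The rest of this section introduces the estimator and the relevant invariant of $f$. Section 2 contains the results for signed weights, Section 3 treats probability weights, and Section 4 lists what remains open. Complete proofs are in the appendices.

### 1.1 Background on the product estimator

We work throughout under the following conditions.

**Assumptions 1.** *Let $I,J\subset\mathbb R$ be compact intervals.*

1. *The function $f$ is real analytic near $I\times J$, and $f_x,f_y$ have no zero there.*
2. *The variables $X\sim P_1$ and $Y\sim P_2$ are independent, with values in $I$ and $J$. Their densities $p_1,p_2$ have bounded variation and are bounded away from zero on these intervals.*
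3. *The weighted samples $\hat P_1=\sum_{i=1}^n w_i\delta_{x_i}$ and $\hat P_2=\sum_{j=1}^n w_j'\delta_{y_j}$ have their points in $I$ and $J$.*

For $s>1/2$, let $k^s$ be the Matérn kernel on $\mathbb R$ with spectral density proportional to $(1+\xi^2)^{-s}$. The RKHS norm of the embedding of a signed measure $\nu$ is a constant multiple of $\|\nu\|_{H^{-s}}$, where
$$\|\nu\|_{H^\sigma}^2=\int|\mathcal F\nu(\xi)|^2(1+\xi^2)^\sigma\,d\xi,\qquad \mathcal F\nu(\xi)=\int e^{-i\xi x}\,d\nu(x).$$
We use $k^s$ for the inputs and $k^t$ for the output, with $s,t>1/2$. The product estimator is
$$\hat\mu_{f(X,Y)}=\sum_{i,j}w_iw_j'\,k^t(f(x_i,y_j),\cdot).$$

Write $\nu_1\star\nu_2$ for the image of $\nu_1\otimes\nu_2$ under $f$. Up to constant factors, the input errors and the output error are
$$\mathcal E_i=\|\hat P_i-P_i\|_{H^{-s}},\qquad \mathcal E=\|\hat P_1\star\hat P_2-P_1\star P_2\|_{H^{-t}}.$$
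With $\nu_i=\hat P_i-P_i$, the output error splits into two linear terms and a bilinear term:
$$\hat P_1\star\hat P_2-P_1\star P_2=\nu_1\star P_2+P_1\star\nu_2+\nu_1\star\nu_2.\tag{1}$$

The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $f$, $P_1$, $P_2$, the exponents, and the constants in the hypotheses.

### 1.2 Web curvature

The level curves of $x$, $y$ and $f$ form a planar 3-web. Up to a non-vanishing factor, its Blaschke curvature is
$$\kappa=\partial_x\partial_y\log|f_x/f_y|.$$
We call $f$ *flat* if $\kappa\equiv0$. This means that locally $f=\omega^{-1}(\phi(x)+\psi(y))$ for three functions of one variable.

If $f$ is not flat, let $m$ be the smallest integer such that at every point of $I\times J$ some derivative of $\kappa$ of order at most $m$ is nonzero. It is finite by analyticity and compactness, and $m=0$ means that $\kappa$ has no zero. Define
$$\gamma=\frac1{2m+6},\qquad\text{with }\gamma=0\text{ for flat }f.$$

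### 1.3 Illustration with arithmetic operations

The experiments of Simon-Gabriel et al. (2016) use $XY$, $X/Y$ and $X^Y$. On $\{x>1,\ y>0\}$ all three are flat, as is $X+Y$. In contrast, $x(x+y)$ has $\kappa=-2/(2x+y)^2$, so $\gamma=1/6$. Every value of $m$ occurs, as $x+y+(x-y)^{m+3}$ shows near the diagonal.

Take $s=3$, $t=2$, input errors $O(n^{-3})$, and squared weights summing to $O(1/n)$. Our results give the following exact orders for the worst-case output error.

| Samples | $X+Y,\ XY,\ X/Y,\ X^Y$ | $X(X+Y)$ |
|---|---|---|
| Signed weights, arbitrary points | $n^{-9/5}$ | $n^{-9/5}$ |
| Signed weights, separated points | $n^{-2}$ | $n^{-13/6}$ |
| Probability weights | $n^{-2}$ | $n^{-9/4}$ |

### 1.4 Related smoothing inequalities

Flat functions are also the exceptional case in the expansion theorems of Elekes and Rónyai (2000) and Raz and Zahl (2024). Joly et al. (1995) showed that web curvature suppresses the interaction of rapidly oscillating functions. Christ (2020) turned this into a Sobolev inequality with a small unspecified gain.

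Where $\kappa\ne0$, Pham (2026) identified the underlying operator as a Fourier integral operator with folds. This gives, in substance, the case $m=0$ of Theorem 2 below. His application to Hausdorff dimension allows the zeros of $\kappa$ to be discarded. For worst-case errors they cannot be discarded, because they determine the exponent.

Our method is closest to work on the oscillatory form $\iint e^{i\lambda S(x,y)}g_1(x)g_2(y)g_3(x+y)$. Li (2013) obtained the exponent $1/6$ for it, Xiao (2017) the sharp exponents for degenerate analytic $S$, and Gressman and Xiao (2016) the exponent $1/4$ for bounded inputs. We borrow Li's device of squaring and separating small shifts, and Xiao's strategy of decomposing around the degenerate set. To our knowledge, Theorem 2 for $m\geq1$ and Theorems 1, 3 and 4 are new.

## 2 Main results

### 2.1 Consistency

**Theorem 1.** *The implication*
$$\mathcal E_1\to0\ \text{ and }\ \mathcal E_2\to0\quad\Longrightarrow\quad\mathcal E\to0$$
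*holds for all sequences of weighted samples if and only if $t\ge2s-\gamma$. In that case $\mathcal E\lesssim\mathcal E_1+\mathcal E_2+\mathcal E_1\mathcal E_2$. Otherwise there are samples, with weights summing to one, for which $\mathcal E_1,\mathcal E_2\to0$ and $\mathcal E\to\infty$.*

The positive part rests on a smoothing inequality, proved in Appendix B. The negative part shows that the gain $\gamma$ in this inequality is optimal for every $f$.

**Theorem 2.** *For all real $\sigma_1,\sigma_2$ and all finite signed measures $\nu_1$ on $I$ and $\nu_2$ on $J$,*
$$\|\nu_1\star\nu_2\|_{H^{\sigma_1+\sigma_2+\gamma}}\lesssim\|\nu_1\|_{H^{\sigma_1}}\|\nu_2\|_{H^{\sigma_2}}.$$

*Proof of Theorem 1.* Each map $f(\cdot,y)$ is a diffeomorphism, so it preserves Sobolev norms up to constants. Minkowski's inequality therefore gives
$$\|\nu_1\star\nu_2\|_{H^{\sigma}}\lesssim\|\nu_1\|_{H^{\sigma}}\|\nu_2\|_{TV},\tag{2}$$
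and likewise with the roles exchanged. Suppose $t\ge2s-\gamma$. Then $t>s$, so (2) bounds the linear terms of (1) by $\mathcal E_1+\mathcal E_2$. Theorem 2 bounds the bilinear term by $\mathcal E_1\mathcal E_2$. The divergent samples are constructed in Appendix D. ∎

In particular, the weight condition can never simply be dropped when inputs and output use the same Matérn kernel.

The gain $\gamma$ is invisible to the joint embedding. Consider the measure $\cos(\lambda f)\,dx\,dy$ multiplied by a fixed bump function. By non-stationary phase its spectrum is concentrated where both frequencies are of order $\lambda$, so its norm for $k^s\otimes k^s$ is $O(\lambda^{-2s})$. Its image under $f$ has norm $\asymp\lambda^{-t}$. A linear bound in terms of the joint error alone thus requires $t\ge2s$, whatever $f$ is.

### 2.2 Finite sample guarantees

Conditions (i) and (ii) below are those of Theorem 2 in Simon-Gabriel et al. (2016). The points and weights within each sample may depend on each other arbitrarily. We call a sample *separated* if its points have mutual distances $\gtrsim1/n$.

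**Theorem 3.** *Let $b>0$ and $0<c\le1/2$, with $b+1/2-c\le s$. Suppose that the two samples are independent of each other and that*

- *(i) $\mathbb E[\mathcal E_1^2+\mathcal E_2^2]=O(n^{-2b})$;*
- *(ii) $\sum_iw_i^2+\sum_jw_j'^2=O(n^{-2c})$ almost surely, with a deterministic constant.*

*Then*
$$\mathbb E[\mathcal E^2]=O(n^{-2\beta}),\qquad\beta=\min\{b,\ \theta b-(1/2-c)(2-\theta)\},$$
*where*

- *(A) $\theta=\min\left\{\dfrac{t-1/2}{s-1/2},\ \dfrac{t-\gamma}{s-\gamma},\ 2\right\}$ for arbitrary points;*
- *(B) $\theta=\min\left\{\dfrac{t+\gamma}{s},\ 2\right\}$ for separated samples and $t>1$.*

*In both cases, and for every $f,P_1,P_2$, there are deterministic samples satisfying the hypotheses with $\mathcal E\gtrsim n^{-\beta}$ for all large $n$.*

For comparison, the one-argument rate of Simon-Gabriel et al. has the form $\theta b-(1/2-c)(1-\theta)$. Here two sets of weights multiply, so $2-\theta$ replaces $1-\theta$. The exponent $\beta$ can be negative, and then the estimator can diverge. Case (B) shows that curvature affects the rate even when the absolute weights have a bounded sum ($c=1/2$).

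*Outline of the proof.* For the upper bound we interpolate between Theorem 2 and bounds that use only the size of the weights, in the spirit of Kanagawa et al. (2020). For the lower bound we choose coordinates in which $f$ equals $u+v$ up to an error of order $m+3$. To each of two accurate quadrature rules we add a comb of alternating weights, with spacing $h$ and length at most of order $h^{1/(m+3)}$. Each comb is almost invisible to the input kernel. Over this length $f$ acts as addition at resolution $h$, so the two combs reinforce each other in the output. Appendices C and D give the details.

## 3 Probability weights

We now assume that the weights of each sample are nonnegative and sum to one. Set $\gamma_+=1/4$ if $\kappa$ has no zero on $I\times J$, and $\gamma_+=\gamma$ otherwise.

**Theorem 4.** *Let $t\ge2$. For probability weights and arbitrary points,*
$$\mathcal E\lesssim(\mathcal E_1+\mathcal E_2)^{\min\{1,\,(t+\gamma_+)/s\}}.$$
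*Conversely, let $0<b\le s$. For every $f$ and all large $n$ there are samples with probability weights such that*
$$\mathcal E_1+\mathcal E_2\lesssim n^{-b},\qquad\mathcal E\gtrsim n^{-b\min\{1,\,(t+1/4)/s\}}.$$
*If $f$ is flat, the same holds with $t$ in place of $t+1/4$.*

The exponent is therefore exact when $\kappa\equiv0$ and when $\kappa$ has no zero. For $t<s$, it equals $t/s$ if and only if $f$ is flat.

Positivity helps because the short combs of Section 2.2 need large negative weights. With positive weights and nonzero curvature, the worst errors are instead spread over an interval of fixed length and reinforce each other along one level curve of $f$.

For $2\le t\le s-1/4$ and $c=1/2$, the results have two practical consequences.

- For sums, products, quotients and powers, nonnegative weights give the same worst-case rate as signed weights on separated points.
- For operations with nowhere vanishing curvature, nonnegative weights are better by a power of $n$.

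## 4 Conclusion and future work

We found the exact range of kernels for which the product estimator is consistent without a weight condition, and its exact worst-case rates under the usual conditions on accuracy and weights. Both are determined by the order of vanishing of the web curvature, and the standard arithmetic operations are the least stable case.

One case within our setting remains open. For probability weights and a curvature that has zeros without vanishing identically, we only place the optimal gain between $1/(2m+6)$ and $1/4$. We have also not treated vanishing partial derivatives, vector-valued inputs, or more than two arguments.

## References

- M. Christ (2020). On trilinear oscillatory integral inequalities and related topics. arXiv:2007.12753.
- G. Elekes and L. Rónyai (2000). A combinatorial problem on polynomials and rational functions. *J. Combin. Theory Ser. A* 89.
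- P. T. Gressman and L. Xiao (2016). Maximal decay inequalities for trilinear oscillatory integrals of convolution type. *J. Funct. Anal.* 271.
- J.-L. Joly, G. Métivier and J. Rauch (1995). Trilinear compensated compactness and nonlinear geometric optics. *Ann. of Math.* 142.
- M. Kanagawa, B. K. Sriperumbudur and K. Fukumizu (2016). Convergence guarantees for kernel-based quadrature rules in misspecified settings. *NIPS*.
- M. Kanagawa, B. K. Sriperumbudur and K. Fukumizu (2020). Convergence analysis of deterministic kernel-based quadrature rules in misspecified settings. *Found. Comput. Math.* 20.
- S. G. Krantz and H. R. Parks (2002). *A Primer of Real Analytic Functions*, 2nd ed. Birkhäuser.
- X. Li (2013). Bilinear Hilbert transforms along curves I: the monomial case. *Anal. PDE* 6.
- M.-Q. Pham (2026). On Hausdorff dimensions of $k$-point configuration sets and Elekes–Rónyai type theorems. arXiv:2603.03567.
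- O. E. Raz and J. Zahl (2024). On the dimension of exceptional parameters for nonlinear projections, and the discretized Elekes–Rónyai theorem. *Geom. Funct. Anal.* 34.
- B. Schölkopf, K. Muandet, K. Fukumizu, S. Harmeling and J. Peters (2015). Computing functions of random variables via reproducing kernel Hilbert space representations. *Stat. Comput.* 25.
- C.-J. Simon-Gabriel, A. Ścibior, I. Tolstikhin and B. Schölkopf (2016). Consistent kernel mean estimation for functions of random variables. *NIPS*. arXiv:1610.05950.
- E. M. Stein (1993). *Harmonic Analysis*. Princeton University Press.
- L. Xiao (2017). Sharp estimates for trilinear oscillatory integrals and an algorithm of two-dimensional resolution of singularities. *Rev. Mat. Iberoam.* 33.

## Appendix A. Notation and Preliminaries

We write $\|\cdot\|_q$ for the $L^q$ norm. Sums over $\lambda$ run over $1,2,4,\dots$. Distances in the plane use the maximum norm, and $Q(p,r)$ is the closed square with centre $p$ and half-side $r$.

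Fix a closed rectangle $R$ containing $I\times J$ in its interior. Take it small enough that near $R$ the function $f$ is analytic, $C_0^{-1}\le|f_x|,|f_y|\le C_0$, and, unless $f$ is flat, $\kappa$ vanishes to order at most $m$. Fix a smooth $\chi$ that is supported in the interior of $R$ and equals $1$ on $I\times J$.

Let $T_\chi(g_1,g_2)$ be the density of the image of $\chi(x,y)g_1(x)g_2(y)\,dx\,dy$ under $f$. For any bounded cutoff $\chi'$ supported in $I'\times J'\subset R$, Minkowski's inequality gives
$$\|T_{\chi'}(g_1,g_2)\|_2\lesssim\|g_1\|_{L^1(I')}\|g_2\|_{L^2(J')}.\tag{3}$$

We use four standard facts.

**(F1)** A smooth diffeomorphism between intervals preserves the $H^\sigma$ norm, up to constants, of measures supported in a fixed compact subinterval.

**(F2)** Consider a smooth amplitude with bounded support and bounded derivatives. Suppose that on its support $|\nabla\Psi|\gtrsim W$ and all derivatives of $\Psi$ of positive order are $O(W)$. Then its integral against $e^{i\Psi}$ is $O((1+W)^{-N})$ for every $N$ (Stein, 1993, Chapter VIII).

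**(F3)** For a finite signed measure $\nu$ and $\lambda\ge n$,
$$\int_{|\xi|\le\lambda}|\mathcal F\nu|^2\lesssim\lambda\sum_{j\in\mathbb Z}|\nu|\big([j/n,(j+1)/n)\big)^2.$$
This follows from Plancherel's theorem applied to $\nu*\lambda\mathbf 1_{[0,1/\lambda]}$.

**(F4)** Within a compact set, the zeros of a nonzero real analytic function on a connected planar domain lie in finitely many points and regular $C^1$ arcs. This follows from Weierstrass preparation and Puiseux's theorem (Krantz and Parks, 2002).

We also need a quantitative version of the classical normal form of a web.

**Lemma 5.** *Let $p=(x_0,y_0)$ lie in a small neighbourhood of $\operatorname{supp}\chi$. There are diffeomorphisms $\phi,\psi,\omega$, defined on neighbourhoods of fixed size of $x_0,y_0,f(p)$ and sending these points to $0$, such that $G(u,v)=\omega(f(\phi^{-1}u,\psi^{-1}v))$ satisfies*
$$G(u,v)=u+v+\int_0^uV(z,u+v-z)\,dz,$$
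*where*
$$V=G_u-G_v=G_v\,(e^\Xi-1),\qquad\Xi(u,v)=\int_{x_0}^{\phi^{-1}u}\!\int_{y_0}^{\psi^{-1}v}\kappa\,dy\,dx.$$
*The derivatives of these diffeomorphisms and of their inverses are bounded uniformly in $p$.*

*Proof.* Let $F=f_x/f_y$. Put $\phi'(x)=F(x,y_0)$, $\psi'(y)=F(p)/F(x_0,y)$ and $\omega(f(x_0,y))=\psi(y)$. Then $G(0,v)=v$ and
$$\frac{G_u}{G_v}=\frac{F(x,y)F(x_0,y_0)}{F(x,y_0)F(x_0,y)}=e^\Xi.$$
Integrating the derivative of $z\mapsto G(z,u+v-z)$ gives the formula. The bounds are uniform by compactness. ∎

## Appendix B. Detailed Proof of Theorem 2

### B.1 Small perturbations of addition

Let $\gamma_2=1/6$ and $\gamma_4=1/4$.

**Lemma 6.** *Let $G=u+v+\eta S$ on $[-5,5]^2$, where $S$ and its derivatives are $O(1)$ and $|\partial_u\partial_v(S_u-S_v)|\gtrsim1$. Let $\chi_0$ be real, supported in $[-1,1]^2$, and $O(1)$ together with its derivatives. Let $T(g_1,g_2)$ be the density of the image of $\chi_0\,g_1(u)g_2(v)\,du\,dv$ under $G$.*

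*If $\eta>0$ is small enough, then for $q\in\{2,4\}$, all $\lambda>0$ and all Schwartz functions $A,g_2$,*
$$\|T(A',g_2)\|_2\lesssim(\eta\lambda)^{-\gamma_q}\big(\|A'\|_q+\lambda\|A\|_q\big)\|g_2\|_q.$$
*The constants depend only on those in the hypotheses.*

*Proof.* It suffices to show, for every $\lambda>0$ and every Schwartz $g_1$ with spectrum in $|\tau|\ge\lambda$, that
$$\|T(g_1,g_2)\|_2\lesssim(\eta\lambda)^{-\gamma_q}\|g_1\|_q\|g_2\|_q.\tag{4}$$
Indeed, a smooth dyadic decomposition splits $A'$ into a piece with frequencies $\ge\lambda$ and norm $O(\|A'\|_q)$, and pieces with frequencies $\asymp2^{-j}\lambda$ and norms $O(2^{-j}\lambda\|A\|_q)$, $j\geq0$. The resulting series converges because $\gamma_q<1$. By the analogue of (3), we may assume $\eta\lambda\ge1$ in (4).

**Step 1: Squaring.** For $|u|,|v|\le1$ and $|h|\le3$, define $H=H(u,v,h)$ by $G(u-H,v+h)=G(u,v)$. By the implicit function theorem, $H-h$ and its derivatives are $O(\eta)$. Since $\partial_hH=(G_v/G_u)(u-H,v+h)$, we have $H=h(1+\eta\Gamma)$ with
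$$\Gamma(u,v,h)=\int_0^1\frac{S_v-S_u}{1+\eta S_u}\big(u-H(u,v,zh),\,v+zh\big)\,dz.$$
Thus $\Gamma$ has bounded derivatives. As $\partial_u\partial_v(S_u-S_v)$ has constant sign, $|\Gamma_{uv}|\gtrsim1$ for small $\eta$. A change of variables gives
$$\|T(g_1,g_2)\|_2^2=\iiint g_1(u)\overline{g_1(u-H)}\;g_2(v)\overline{g_2(v+h)}\;\chi_1\,du\,dv\,dh,$$
where $\chi_1=\chi_0(u,v)\cdot(\chi_0/G_u)(u-H,v+h)$.

Put $r_0=(\eta\lambda)^{-2\gamma_q}$, so that $r_0\ge1/\lambda$. Split the integral smoothly into a part with $|h|\le2r_0$ and parts with $r/2\le|h|\le2r$, where $r=2r_0,4r_0,\dots$ and $r\le4$. The map $u\mapsto u-H$ has derivative close to $1$. So Cauchy–Schwarz in $u$, and then in $v$, bounds the first part by $O(r_0\|g_1\|_q^2\|g_2\|_q^2)$.

**Step 2: Shifts of size $r$.** Let $\vartheta(z)=\sin(z/2)/(z/2)$. This function is positive on $[-4,4]$ and has spectrum in $[-1/2,1/2]$. Set
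$$B_1(u,z)=g_1(u)\overline{g_1(u-z)}\,\vartheta(z/r),\qquad B_2(v,h)=g_2(v)\overline{g_2(v+h)}\,\mathbf 1_{|h|\le2r}.$$
By Fubini and Cauchy–Schwarz,
$$\|B_i\|_2\lesssim\min\{\|g_i\|_2^2,\ r^{1/2}\|g_i\|_4^2\}.\tag{5}$$

The Fourier transform $\tilde B_1(u,\tau)$ of $B_1$ in $z$ vanishes for $|\tau|<\lambda/2$. The part of the integral at scale $r$ is a constant multiple of $\iint B_2\cdot U\tilde B_1\,dv\,dh$, where
$$UB(v,h)=\int_{-1}^1\int_{|\tau|\ge\lambda/2}B(u,\tau)\,e^{i\tau H(u,v,h)}\chi_2(u,v,h)\,d\tau\,du.$$
Here $\chi_2$ is $\chi_1$ times the dyadic cutoff in $h$, divided by $\vartheta(H/r)$. It has bounded derivatives in $v$ and $z=h/r$.

The kernel of $U^*U$ is $r$ times an oscillatory integral over $|v|\le1$ and $1/2\le|z|\le2$. Up to sign, its phase is
$$\Psi=rz\Big[(\tau-\tau')\big(1+\eta\Gamma(u,v,rz)\big)+\eta\tau'\big(\Gamma(u,v,rz)-\Gamma(u',v,rz)\big)\Big].$$
Let $W_1=r|\tau-\tau'|$ and $W_2=r\eta|\tau'||u-u'|$. All derivatives of $\Psi$ in $(v,z)$ are $O(W_1+W_2)$. Using $|\Gamma_{uv}|\gtrsim1$, we find a constant $C$ with
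$$|\partial_z\Psi|\ge W_1/2-CW_2,\qquad|\partial_v\Psi|\ge W_2/C-C\eta W_1.$$
Use the first inequality if $W_1\ge4CW_2$ and the second otherwise. For small $\eta$ this gives $|\nabla\Psi|\gtrsim W_1+W_2$. By (F2), the kernel is bounded by a constant times
$$r\big(1+r|\tau-\tau'|+r\eta\lambda|u-u'|\big)^{-3}.$$
Schur's test yields $\|U\|\lesssim(\eta\lambda r)^{-1/2}$.

**Step 3: Summing.** We combine the last bound with (5). For $q=2$ the sum over $r$ contributes the factor $\sum_r(\eta\lambda r)^{-1/2}\lesssim(\eta\lambda r_0)^{-1/2}=r_0$. For $q=4$ it contributes $\sum_r r(\eta\lambda r)^{-1/2}\lesssim(\eta\lambda)^{-1/2}=r_0$. This proves (4). ∎

### B.2 A single frequency band

**Lemma 7.** *Let $g_1,g_2$ be Schwartz functions, where $g_1$ has spectrum in $|\xi|\asymp\lambda$ and $\lambda\ge1$. Then*
$$\|T_\chi(g_1,g_2)\|_2\lesssim\lambda^{-\gamma}\|g_1\|_2\|g_2\|_2.$$
*If $m=0$, then also $\|T_\chi(g_1,g_2)\|_2\lesssim\lambda^{-1/4}\|g_1\|_4\|g_2\|_4$.*

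*Proof.* By (3) we may assume that $f$ is not flat and that $\lambda$ is large. Write $g_1=A'$ with $A$ Schwartz, and put $g^\sharp=|g_1|+\lambda|A|$. Bernstein's inequality gives $\|g^\sharp\|_q\lesssim\|g_1\|_q$.

Let $Z\subset R$ be the union of the zero sets of those derivatives $\partial^\alpha\kappa$, $|\alpha|\le m$, that do not vanish identically. Let $C_1\geq1$ bound the Lipschitz constants of $\phi,\psi$ and their inverses in Lemma 5. Put $K=10C_1^2+m$, and let $r_1>0$ be a small constant.

In Steps 1 and 2, $Q(p,r)$ is a square that meets $\operatorname{supp}\chi$, with $1/\lambda\le r\le r_1$ and $Q(p,Kr)\cap Z=\emptyset$. For any square we write $Q(p,Kr)=I_p\times J_p$.

**Step 1: The curvature has constant order of magnitude on the square.** Let
$$\kappa_0=\max_{|\alpha|\le m}(10Kr)^{|\alpha|}|\partial^\alpha\kappa(p)|,$$
with the maximum attained at $\alpha_*$. By the definition of $m$ and compactness, $r^m\lesssim\kappa_0\lesssim1$. For $|\alpha|\le m$, Taylor's theorem gives, on $Q(p,Kr)$,
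$$|\partial^\alpha\kappa-\partial^\alpha\kappa(p)|\le\big(e^{1/5}-1+O(r)\big)\kappa_0(10Kr)^{-|\alpha|}\le\tfrac12\kappa_0(10Kr)^{-|\alpha|}.$$
Hence $|\partial^\alpha\kappa|\lesssim\kappa_0r^{-|\alpha|}$ there. This also holds for $|\alpha|>m$, because $\kappa_0\gtrsim r^m$. Moreover $|\partial^{\alpha_*}\kappa|\gtrsim\kappa_0r^{-|\alpha_*|}$ throughout $Q(p,Kr)$.

Suppose a function has no zero on a square, and one of its first partial derivatives has modulus at least $a$ there. Then the function has modulus at least $ar$ on the concentric square whose half-side is smaller by $r$. The derivatives $\partial^\alpha\kappa$ with $\alpha\le\alpha_*$ are not identically zero, so they have no zero on $Q(p,Kr)$. Applying the observation $|\alpha_*|$ times gives $|\kappa|\gtrsim\kappa_0$ on $Q(p,10C_1^2r)$.

**Step 2: Rescaling.** Take $G$ from Lemma 5 at $p$. Put $\varrho=C_1r$ and $\eta=\kappa_0\varrho^2$, and write
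$$\varrho^{-1}G(\varrho u,\varrho v)=u+v+\eta S(u,v).$$
By Step 1, the function $\Xi(\varrho u,\varrho v)$ and its derivatives are $O(\eta)$ on $[-10,10]^2$, and its mixed second derivative has modulus $\gtrsim\eta$. Also $G_v(\varrho u,\varrho v)-1$ and its derivatives are $O(r)$. Lemma 5 now shows that $S$ and its derivatives are bounded on $[-5,5]^2$, and that
$$S_u-S_v=\eta^{-1}\Xi(\varrho u,\varrho v)+O(r),$$
where the derivatives of the remainder are also $O(r)$. So Lemma 6 applies when $r_1$ is small.

Let $\chi_p$ be supported in $Q(p,r)$, with $|\partial^\alpha\chi_p|\lesssim r^{-|\alpha|}$. In the rescaled coordinates it is an admissible $\chi_0$. On $[-1,1]$ the measure $g_1\,dx$ becomes $\pm\tilde A'\,du$, where $\tilde A(u)$ is $A(\phi^{-1}(\varrho u))$ times a cutoff that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Since $\lambda r\ge1$,
$$\|\tilde A'\|_q+\lambda r\|\tilde A\|_q\lesssim r^{1-1/q}\|g^\sharp\|_{L^q(I_p)}.$$
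The measure $g_2\,dy$ similarly contributes a factor $r^{1-1/q}$. Undoing the rescaling of the output contributes $r^{-1/2}$. Lemma 6 with parameter $\lambda r$ therefore gives
$$\|T_{\chi_p}(g_1,g_2)\|_2\lesssim r^{3/2-2/q}(\lambda r^{m+3})^{-\gamma_q}\|g^\sharp\|_{L^q(I_p)}\|g_2\|_{L^q(J_p)}.\tag{6}$$

If $m=0$, then $Z$ is empty, and a finite partition of unity at scale $r_1$ proves both claims. From now on $m\ge1$ and $q=2$. The prefactor in (6) is then $(\lambda r^m)^{-1/6}$.

**Step 3: Decomposing around $Z$.** Consider the scales $r=2^{-j}r_1$ down to $r_*\asymp\lambda^{-1/(m+3)}$. Let $(\rho_{p,r})_{p\in r\mathbb Z^2}$ be the dilate of a fixed smooth partition of unity, with $\rho_{p,r}$ supported in $Q(p,r)$. Let $\Theta_r$ be the sum of those $\rho_{p,r}$ with $\operatorname{dist}(p,Z)\le(K+3)r$. It equals $1$ within distance $(K+2)r$ of $Z$ and vanishes beyond distance $(K+4)r$. Write
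$$\chi=\chi(1-\Theta_{r_1})+\sum_{r_*\le r<r_1}\chi(\Theta_{2r}-\Theta_r)+\chi\Theta_{r_*}.$$
Split the three kinds of terms with the partitions at scales $r_1$, $r$ and $r_*$ respectively.

Pieces of the first two kinds satisfy (6). By (3), pieces of the third kind satisfy the same bound with prefactor $r_*^{1/2}$. There are $O(1)$ pieces of the first kind. Every other piece at scale $r$ lies within distance $O(r)$ of $Z$.

**Step 4: Adding the pieces.** A nonzero vector is annihilated by at most one of $dx$, $dy$, $df$. By (F4), we can therefore cover $Z$ by finitely many points and arcs such that, along each arc, two of the functions $x,y,f$ have arclength derivative bounded away from zero.

Consider the pieces at scale $r$ that lie within $O(r)$ of one such point or arc. Two of the three families of intervals $\{I_p\}$, $\{J_p\}$, $\{f(Q(p,r))\}$ have bounded overlap. Apply Cauchy–Schwarz to these two and bound the third factor by its global norm. For every $g_3\in L^2$ this gives
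$$\sum_p\|g^\sharp\|_{L^2(I_p)}\|g_2\|_{L^2(J_p)}\|g_3\|_{L^2(f(Q(p,r)))}\lesssim\|g_1\|_2\|g_2\|_2\|g_3\|_2.$$
Since $T_{\chi_p}(g_1,g_2)$ is supported in $f(Q(p,r))$, duality yields
$$\|T_\chi(g_1,g_2)\|_2\lesssim\Big(r_*^{1/2}+\sum_{r_*\le r\le r_1}(\lambda r^m)^{-1/6}\Big)\|g_1\|_2\|g_2\|_2\lesssim\lambda^{-1/(2m+6)}\|g_1\|_2\|g_2\|_2.\qquad∎$$

### B.3 Summing over frequency bands

Choose $\varphi$ with $\mathcal F\varphi\in C_c^\infty(\mathbb R\setminus\{0\})$ equal to $1$ on $1/(4C_0)\le|\xi|\le4C_0$. Put $\nu^\lambda=\nu*\lambda\varphi(\lambda\,\cdot)$. Fourier inversion gives
$$\mathcal F(\nu_1\star\nu_2)(\zeta)=\frac1{4\pi^2}\iint\mathcal F\nu_1(\xi_1)\,\mathcal F\nu_2(\xi_2)\Big[\iint\chi\,e^{i(\xi_1x+\xi_2y-\zeta f)}dx\,dy\Big]d\xi.$$
With $\nu_i^\lambda$ in place of $\nu_i$, the same formula gives $\mathcal FT_\chi(\nu_1^\lambda,\nu_2^\lambda)(\zeta)$.

Let $\lambda\le|\zeta|\le2\lambda$. The two integrands differ only where some $|\xi_i|$ lies outside $[\lambda/(4C_0),4C_0\lambda]$. There the phase has gradient $\gtrsim\lambda+|\xi|$, so by (F2) the bracket decays faster than any power of $\lambda+|\xi|$. For $|\zeta|\le1$ the bracket is rapidly decreasing in $\xi$. By Cauchy–Schwarz, for all $\sigma$ and $N$,
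$$\|\nu_1\star\nu_2\|_{H^\sigma}^2\lesssim\sum_\lambda\lambda^{2\sigma}\|T_\chi(\nu_1^\lambda,\nu_2^\lambda)\|_2^2+\|\nu_1\|_{H^{-N}}^2\|\nu_2\|_{H^{-N}}^2.\tag{7}$$
Take $\sigma=\sigma_1+\sigma_2+\gamma$ and $N$ large. Theorem 2 follows from Lemma 7 and the bound $\sum_\lambda\lambda^{2\sigma_i}\|\nu_i^\lambda\|_2^2\lesssim\|\nu_i\|_{H^{\sigma_i}}^2$. ∎

## Appendix C. Detailed Proofs of the Upper Bounds

Put $\nu_i=\hat P_i-P_i$, $\varepsilon=n^{-b}$ and $M=n^{1/2-c}$. Then
$$n^{-\beta}\asymp\varepsilon+M^2(\varepsilon/M)^\theta.$$

### C.1 Theorem 3

By (ii) and Cauchy–Schwarz, $\|\nu_i\|_{TV}\lesssim M$.

**Case (A), $t<s$.** Here $\theta=(t-1/2)/(s-1/2)$. By (2), the measure in (1) has $H^{-s}$ norm $O(M(\mathcal E_1+\mathcal E_2))$. Its Fourier transform is $O(M^2)$. Splitting at a frequency $\Lambda\ge1$ gives
$$\mathcal E\lesssim\Lambda^{s-t}M(\mathcal E_1+\mathcal E_2)+\Lambda^{1/2-t}M^2.$$
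The choice $\Lambda=(M/\varepsilon)^{1/(s-1/2)}$ proves the claim.

**Case (A), $t\ge s$.** We may assume $t\le2s-\gamma$, so that $\theta=(t-\gamma)/(s-\gamma)\in[1,2]$. The linear terms are $O(\mathcal E_1+\mathcal E_2)$ by (2). The bilinear term is $O(M\sqrt{\mathcal E_1\mathcal E_2})$ in $H^{-s}$ by (2), and $O(\mathcal E_1\mathcal E_2)$ in $H^{-(2s-\gamma)}$ by Theorem 2. Since $t=(2-\theta)s+(\theta-1)(2s-\gamma)$, Hölder's inequality gives
$$\|\nu_1\star\nu_2\|_{H^{-t}}\lesssim M^{2-\theta}(\mathcal E_1\mathcal E_2)^{\theta/2}.$$
Finally, $\mathbb E[(\mathcal E_1\mathcal E_2)^\theta]\lesssim\varepsilon^{2\theta}$ by independence and Jensen's inequality.

**Case (B).** Separation, (ii) and (F3) give $\int_{|\xi|\le\lambda}|\mathcal F\nu_i|^2\lesssim M^2(1+\lambda/n)$ for all $\lambda>0$. Put $\Lambda=(M/\varepsilon)^{1/s}\le n$. Use (i) for frequencies below $\Lambda$, and the last bound on dyadic bands above $\Lambda$. For every $\sigma>1/2$ this yields
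$$\big(\mathbb E\|\nu_i\|_{H^{-\sigma}}^2\big)^{1/2}\lesssim M(\varepsilon/M)^{\min\{1,\sigma/s\}},$$
where the case $\sigma>s$ follows directly from (i).

Apply Theorem 2 to the bilinear term with $\sigma_1=\sigma_2=-(t+\gamma)/2$. By independence, its root mean square norm is $O(M^2(\varepsilon/M)^\theta)$. For the linear terms use the indices $-(t+\gamma)$ and $0$. This gives $M(\varepsilon/M)^{\min\{1,\theta\}}$, which is at most $\varepsilon+M^2(\varepsilon/M)^\theta$. ∎

### C.2 Theorem 4

**Lemma 8.** *Let $\nu=\hat P-P$, where $\hat P$ and $P$ are probability measures and $P$ has a bounded density $p$. Then*

- *(a) $\|\nu\|_{H^{-\sigma}}\lesssim\|\nu\|_{H^{-s}}^{\min\{1,\sigma/s\}}$ for $\sigma>1$;*
- *(b) $\sum_\lambda\lambda^{-2\sigma}\|\nu^\lambda\|_4^4\lesssim\|\nu\|_{H^{-\sigma}}^2$ for $\sigma>2$.*

*Proof.* Let $\Pi_\lambda(x)=\lambda/(\pi(1+\lambda^2x^2))$, so that $\mathcal F\Pi_\lambda=e^{-|\xi|/\lambda}$. Put $F_\lambda=\hat P*\Pi_\lambda$. Positivity of $\hat P$ gives
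$$0\le F_\lambda\le(\lambda/\Lambda)F_\Lambda\qquad\text{for }\lambda\ge\Lambda.\tag{8}$$

(a) We may assume $\sigma<s$ and $\nu\neq0$. Put $\Lambda=\|\nu\|_{H^{-s}}^{-1/s}\gtrsim1$. Then $\|\nu*\Pi_\Lambda\|_2\lesssim1$, so $\|F_\Lambda\|_2\lesssim1$. For $\lambda\ge\Lambda$, (8) gives
$$\int_{|\xi|\le\lambda}|\mathcal F\nu|^2\lesssim\|\nu*\Pi_\lambda\|_2^2\lesssim(\lambda/\Lambda)^2.$$
Splitting at frequency $\Lambda$ and using $\sigma>1$, we get $\|\nu\|_{H^{-\sigma}}\lesssim\Lambda^{-\sigma}$.

(b) Put $K=\|p\|_\infty+1$. Since $|\varphi|\lesssim\Pi_1$, we have $|\nu^\lambda|\lesssim F_\lambda+K$. Hence
$$|\nu^\lambda|^4\lesssim|\nu^\lambda|^2+F_\lambda^4\,\mathbf 1_{F_\lambda>K}.$$
The first term contributes $O(\|\nu\|_{H^{-\sigma}}^2)$.

For the second, fix $x$ and let $\lambda_0$ be the first dyadic scale with $F_{\lambda_0}(x)>K$, if there is one. As $F_1\le1/\pi$, we have $\lambda_0\ge2$. So (8) gives $F_\lambda(x)\le2K\lambda/\lambda_0$ for $\lambda\ge\lambda_0$. Also $\nu*\Pi_{\lambda_0}(x)\ge1$. Since $\sigma>2$,
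$$\sum_\lambda\lambda^{-2\sigma}F_\lambda(x)^4\,\mathbf 1_{F_\lambda(x)>K}\lesssim\lambda_0^{-2\sigma}\le\sum_\lambda\lambda^{-2\sigma}|\nu*\Pi_\lambda(x)|^2.$$
Now integrate over $x$ and use $\sum_\lambda\lambda^{-2\sigma}e^{-2|\xi|/\lambda}\lesssim(1+\xi^2)^{-\sigma}$. ∎

To prove the upper bound, put $\sigma=t+\gamma_+$ and note that $\mathcal E_i\lesssim1$. For flat $f$, the claim follows from (2) and Lemma 8(a).

Let $f$ be non-flat. The densities have bounded variation, so they lie in $H^{1/12}$. Since $\gamma_+-\gamma\le1/12$, Theorem 2 bounds the linear terms by $\|\nu_1\|_{H^{-\sigma}}+\|\nu_2\|_{H^{-\sigma}}$.

If $m\ge1$, Theorem 2 bounds the bilinear term by $\|\nu_1\|_{H^{-\sigma/2}}\|\nu_2\|_{H^{-\sigma/2}}$, and $\sigma/2>1$. If $m=0$, then (7), the $L^4$ bound of Lemma 7 and Lemma 8(b) give
$$\|\nu_1\star\nu_2\|_{H^{-t}}^2\lesssim\sum_\lambda\lambda^{-2\sigma}\big(\|\nu_1^\lambda\|_4^4+\|\nu_2^\lambda\|_4^4\big)+\mathcal E_1^2\mathcal E_2^2\lesssim\|\nu_1\|_{H^{-\sigma}}^2+\|\nu_2\|_{H^{-\sigma}}^2+\mathcal E_1^2\mathcal E_2^2.$$
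In both cases Lemma 8(a) finishes the proof. ∎

## Appendix D. Detailed Proofs of the Lower Bounds

Let $D=\lceil s\rceil$, and keep $\varepsilon$ and $M$ as in Appendix C. We construct samples with at most $n$ points. Points of weight zero can be added to reach exactly $n$.

### D.1 Combs

For small $h>0$ and integers $N,L\ge1$, define
$$\Delta=(\delta_0-\delta_h)^{*D}*\sum_{j=0}^{N-1}\delta_{2jh}*\frac1L\sum_{l=0}^{L-1}\delta_{lh/(10L)}.$$
This measure has total mass zero and at most $(D+2)NL$ atoms, with mutual distances at least $h/(10L)$. For each $0\le i\le2N+D-2$ it has $L$ atoms in $[ih,ih+h/10)$. Their weights have sign $(-1)^i$ and modulus between $1/L$ and $2^D/L$.

We have $|\mathcal F\Delta(\xi)|\lesssim\min\{1,|h\xi|^D\}\,\big|\sum_je^{-2ijh\xi}\big|$. The square of the last factor has integral $\pi N/h$ over each interval of length $\pi/h$. Since $1/2<s\le D$, summing over these intervals gives
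$$\|\Delta\|_{H^{-s}}\lesssim N^{1/2}h^{s-1/2}.\tag{9}$$

**Lemma 9.** *Let $c_0>0$ be a sufficiently small constant. In each case below, $\Delta$ has images $\Delta_1$ on $I$ and $\Delta_2$ on $J$, under fixed diffeomorphisms, with the stated property for all small $h$.*

- *(a) If $N\le c_0h^{2\gamma-1}$, then $\|\Delta_1\star\Delta_2\|_{H^{-t}}\gtrsim N^{3/2}h^{t-1/2}$.*
- *(b) If $N=\lfloor c_0/h\rfloor$, then $\|\Delta_1\star\Delta_2\|_{H^{-t}}\gtrsim h^{t-7/4}$.*

*Proof.* We choose coordinates in which $f$ becomes $G=u+v+E$, and place $\Delta$ or its reflection on each axis. By (F1) it suffices to bound the image of their product under $G$.

Let $\rho\ge0$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For $\ell\ge h$, the test function $\Phi(z)=\cos(\pi z/h)\rho(z/\ell)$ satisfies $\|\Phi\|_{H^t}\lesssim\ell^{1/2}h^{-t}$.

Consider a pair of atoms with indices $i,j$ at which $|E|\le h/10$. There $G$ is within $h/3$ of $(\pm i\pm j)h$, where the signs record the reflections. Hence
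$$(-1)^{i+j}\cos(\pi G/h)\ge1/2.\tag{10}$$

(a) Use Lemma 5 at a point of $I\times J$ where $\kappa$ vanishes to order $m$, or at any point if $f$ is flat. Choose the reflections so that the combs lie in $I$ and $J$. In the flat case $E=0$. Otherwise $|E|\lesssim(Nh)^{m+3}\le c_0^{m+3}h$ at all pairs. So for small $c_0$, (10) holds at every pair.

With $\ell=(2D+5)Nh$, every pair has $|G|\le\ell$. The integral of $\Phi$ is therefore $\gtrsim N^2$. Dividing by $\|\Phi\|_{H^t}$ proves (a).

(b) Take an interior point $p=(x_0,y_0)$. Write the level curve of $f$ through $p$ as $y=\bar y(x)$, or equivalently $x=\bar x(y)$. Define $u=\phi(x)$ and $v=\psi(y)$ by
$$\phi'(x)=f_x(x,\bar y(x)),\qquad\psi'(y)=f_y(\bar x(y),y),\qquad\phi(x_0)=\psi(y_0)=0,$$
and put $G=f-f(p)$. Then $E$ has zero gradient along the curve and vanishes at $p$, so it vanishes along the curve. Thus the curve is $u+v=0$, and $|E|\lesssim(u+v)^2$.

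Place $\Delta$ on the $u$-axis and its reflection on the $v$-axis. For small $c_0$, we have $|E|\le|u+v|/2$ at all pairs. Take $\ell=c_1h^{1/2}$ with $c_1$ small. If $|G|\le2\ell$, then $|u+v|\le4\ell$, so $|E|\le h/10$. By (10), no pair contributes negatively to the integral of $\Phi$.

There are $\gtrsim N\ell/h$ index pairs with $|i-j|\le\ell/(4h)$. For these $|G|\le\ell$, and each index pair contributes at least $1/2$. So the norm is $\gtrsim N\ell^{1/2}h^{t-1}\asymp h^{t-7/4}$. ∎

From now on we also require $c_0\le1/(4D+8)$.

### D.2 Base rules

Divide $I$ into $\lfloor n/(2D)\rfloor$ equal cells. A *base rule* for $P_1$ is a sum $\hat P_1^0$ of discrete measures, one on each closed cell $C$. Each must have total variation $O(1/n)$ and integrate polynomials of degree less than $D$ exactly as $P_1|_C$ does. Base rules for $P_2$ are defined in the same way.

**Lemma 10.** *A base rule has total mass one, and $\|\hat P_i^0-P_i\|_{H^{-s}}\lesssim n^{-s}$.*

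*Proof.* Constants are integrated exactly, which gives the mass. The $D$-fold primitive of the error on a cell is supported in that cell and is $O(n^{-D})$. Hence $\int|\mathcal F(\hat P_i^0-P_i)|^2|\xi|^{-2D}\,d\xi\lesssim n^{-2D}$. This handles $|\xi|\le n$. For $\lambda\geq n$, (F3) bounds the squared $L^2$ norm on $|\xi|\le\lambda$ by $O(\lambda/n)$, which handles $|\xi|>n$. ∎

Choose $D$ nodes in each cell, with mutual distances $\gtrsim1/n$, and integrate their Lagrange polynomials. This *interpolatory* base rule has at most $n/2$ points and weights $O(1/n)$.

Given base rules and an amplitude $a>0$, consider the samples $\hat P_i=\hat P_i^0+\epsilon_ia\Delta_i$ with signs $\epsilon_i=\pm1$. The average of $\epsilon_1\epsilon_2(\hat P_1\star\hat P_2-P_1\star P_2)$ over the four sign choices is $a^2\Delta_1\star\Delta_2$. So by (9) and Lemma 10, some choice satisfies
$$\mathcal E_i\lesssim n^{-s}+aN^{1/2}h^{s-1/2},\qquad\mathcal E\ge a^2\|\Delta_1\star\Delta_2\|_{H^{-t}}.\tag{11}$$

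### D.3 Choosing the parameters

**Theorem 1.** Suppose $\tau=(2s-\gamma-t)/4>0$. Take interpolatory rules and
$$h=1/n,\qquad L=1,\qquad N=\lfloor c_0h^{2\gamma-1}\rfloor,\qquad a=N^{-1/2}h^{\tau+1/2-s}.$$
By (11) and Lemma 9(a), $\mathcal E_i\lesssim n^{-s}+n^{-\tau}$ and $\mathcal E\gtrsim n^{2\tau}$. ∎

**The bound $\mathcal E\gtrsim\varepsilon$.** Let $x_*$ be the mean of $\hat P_1^0$. Take $\hat P_1=(1\pm\varepsilon(x-x_*))\hat P_1^0$ and $\hat P_2=\hat P_2^0$. For large $n$ this preserves the points, the total mass, and the signs and orders of magnitude of the weights. Also $\mathcal E_i\lesssim\varepsilon$, since $b\le s$.

Test the difference of the two outputs against a smooth compactly supported function that equals $z$ on $f(I\times J)$. The result is $2\varepsilon\,(\operatorname{Cov}(X,f(X,Y))+o(1))$. The covariance is nonzero because $f$ is strictly monotone in $x$. So one of the signs gives $\mathcal E\gtrsim\varepsilon$.

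**Theorem 3.** It remains to obtain $\mathcal E\gtrsim M^2(\varepsilon/M)^\theta$ when $\theta<2$. Use interpolatory rules and Lemma 9(a) with the following parameters.

| Case | $h$ | $N$ | $L$ | $a$ | $a^2N^{3/2}h^{t-1/2}\asymp$ |
|---|---|---|---|---|---|
| (A), $t<s$ | $(\varepsilon/M)^{1/(s-1/2)}$ | $1$ | $\lfloor\frac n{2D+4}\rfloor$ | $M$ | $M^2h^{t-1/2}$ |
| (A), $t\ge s$ | $(\varepsilon/M)^{1/(s-\gamma)}$ | $\lfloor c_0h^{2\gamma-1}\rfloor$ | $\lfloor\frac n{(2D+4)N}\rfloor$ | $M/N$ | $M^2h^{t-\gamma}$ |
| (B) | $(\varepsilon/M)^{1/s}$ | $\lfloor c_0h^{2\gamma-1}\rfloor$ | $\lceil nh\rceil$ | $M\sqrt{h/N}$ | $M^2h^{t+\gamma}$ |

By hypothesis $M/\varepsilon\le n^s$. In the second row this gives $N\le c_0n$, because $s(1-2\gamma)\le s-\gamma$. In the third row it gives $nh\ge1$, so $L\le2nh$. In all rows the combs therefore have at most $n/2$ atoms.

In each row $aN^{1/2}h^{s-1/2}\asymp\varepsilon$, so (i) holds. The squared weights of $a\Delta_i$ sum to $O(a^2N/L)=O(M^2/n)$, so (ii) holds. The last column equals $M^2(\varepsilon/M)^\theta$, and (11) gives the lower bound.

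In case (B) the comb atoms have mutual distances $\gtrsim1/n$, so each cell contains $O(1)$ of them. We can thus choose the interpolation nodes at distance $\gtrsim1/n$ from these atoms and from the cell boundaries. The samples are then separated. ∎

*Remark.* The examples for (B) can also be made to satisfy Assumptions 1 of Simon-Gabriel et al. (2016). In our setting these amount to a bounded density for the average marginal law of the points. Shift each comb uniformly within $[0,h/(10L))$, which does not affect Lemma 9. Draw every other point uniformly from an admissible interval of length $\asymp1/n$, and draw the signs independently. The lower bound then holds in mean square.

**Theorem 4.** Take $h=\varepsilon^{1/s}\ge1/n$, $N=\lfloor c_0/h\rfloor$, $L=\lceil nh\rceil$ and $a=c_2h$, where $c_2$ is a small constant. Use Lemma 9(b) in general and Lemma 9(a) for flat $f$. Each comb has at most $n/2$ atoms. Assign each atom to one cell $C$ containing it. Then $a|\Delta_i|(C)\lesssim c_2/n$.

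Let $g$ be a polynomial of degree less than $D$ that is nonnegative on $C$. Since $p_i$ is bounded below, $\int_Cg\,dP_i\gtrsim n^{-1}\max_Cg$. So for small $c_2$, the functional
$$g\mapsto\int_Cg\,dP_i-a\int_Cg\,d|\Delta_i|$$
is nonnegative on all such $g$. By the separation theorem it lies in the closed cone generated by the point evaluations on $C$. By Carathéodory's theorem it is a nonnegative combination of at most $D$ of them.

These atoms, together with $a|\Delta_i|$, form a nonnegative base rule $\hat P_i^0$ with at most $n$ points. Both measures $\hat P_i^0\pm a\Delta_i$ are probability measures.

By (11), $\mathcal E_i\lesssim h^s=\varepsilon$ and $\mathcal E\gtrsim h^{t+1/4}$. For flat $f$ we get $\mathcal E\gtrsim h^t$. When the exponent in Theorem 4 equals $1$, we use instead the construction for $\mathcal E\gtrsim\varepsilon$ with these nonnegative base rules. ∎
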